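# Affine-Invariant Clustering from Symmetry Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brubaker and Vempala showed that a Gaussian mixture with small Fisher overlap can be unraveled without labels, and suggested that central symmetry and a few moment bounds might be enough. We prove that symmetry and finite variance are enough, provided that no two mixing weights are in the ratio 1:1 or 1:2. The $k$ components may have different, unknown shapes, which can be discrete, multimodal or heavy-tailed. The overlap has to be polynomially small in the distance of the weights from these two ratios, with no dependence on the dimension $n$. The algorithm clusters the mixture and recovers its means and weights to any accuracy $\epsilon$, in time polynomial in $n$, $k$, $1/\epsilon$ and the inverse of that distance. At either excluded ratio the means need not be identifiable, even with zero overlap. For symmetric components with unimodal marginals we handle all weights, at an overlap that is inverse polynomial in $n$. The tools are PCA on a reweighted third moment, a convex program in low dimension, and a periodic mean shift that symmetry makes unbiased.

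## 1 Introduction

Fisher's discriminant analysis finds the directions that best separate labeled classes, and is indifferent to affine changes of coordinates. Brubaker and Vempala [7] showed that for Gaussian classes the labels can be dispensed with when the discriminant is small. They closed by asking how far this extends, and proposed centrally symmetric components with bounds on their first few moments.

Such components lack the property on which affine-invariant clustering has relied. A Gaussian cannot be cut into two thin slabs, so a gap in the data must lie between components. A symmetric component can be full of gaps. The uniform distribution on the vertices of a cube has $n$ of them, each as clean as a gap between components could be.

To see what takes the place of this property, suppose that the indicator of each cluster is exactly an affine function. Take two such decompositions of one distribution into symmetric clusters. Pick a cluster of weight $a$ from the first and one of weight $\theta$ from the second. On either cluster, the indicator of the other is a symmetric random variable with values in $\{0,1\}$, so its mean is $0$, $1/2$ or $1$. The mass of the intersection therefore lies in
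$$\{0,\ a/2,\ a\}\cap\{0,\ \theta/2,\ \theta\}.$$
The clusters are disjoint unless $a/\theta$ is $1/2$, $1$ or $2$. We turn this observation into a polynomial-time algorithm that tolerates an overlap independent of the dimension.

### 1.1 Previous Work

Spectral projection [21, 14, 2] handles broad classes of components, but needs a separation that grows with their largest variance. Dasgupta, Hopcroft, Kleinberg and Sandler [10] treat symmetric heavy-tailed components with independent coordinates. Neither kind of guarantee is affine-invariant.

Affine-invariant guarantees have required much more of the components. The theorem of [7] is for Gaussians with overlap at most about $w^3k^{-3}/\log n$, where $w$ is the least weight. Moitra and Valiant [17] remove the separation for a fixed number of Gaussians. Sum-of-squares algorithms [4] cluster a fixed number of components that have certificates of concentration and anti-concentration. Such certificates were extended, in quasi-polynomial time, to affine images of anti-concentrated product distributions and $\ell_p$ balls [5], and faster algorithms are known for special Gaussian mixtures [3]. Cao and Vempala [9] use reweighted moments to find a margin in an affine image of a symmetric logconcave product distribution.

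In statistics, Bordes, Mottelet and Vandekerkhove [6] and Hunter, Wang and Hettmansperger [12] showed that symmetry can identify a mixture, with equal weights as an exception. Their components are two or three translates of a single distribution on the line. Fourier methods for mixtures of translates appear in [8, 13]. Loperfido [16] recovers Fisher's direction from skewness for two symmetric classes with proportional covariances. Tyler, Critchley, Dümbgen and Oja [19] relate the Fisher subspace to pairs of scatter matrices for elliptical classes of a common shape.

We know of no earlier algorithm for components that are arbitrary, unrelated symmetric distributions.

### 1.2 Results

A *symmetric mixture* in $\mathbb R^n$ has weights $w_1,\dots,w_k$ and centers $\mu_1,\dots,\mu_k$, where $k\ge2$. A sample is $x=\mu_\ell+\xi$. The label $\ell$ equals $i$ with probability $w_i$, and given the label, $\xi$ and $-\xi$ have the same law. This law may depend on the label. We assume that $x$ has a finite, nonsingular covariance matrix.

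**Definition 1** ([7]). Put the mixture in isotropic position, so that it has mean zero and identity covariance. Its *overlap* is
$$\phi=1-\lambda_{k-1}\Big(\sum_i w_i\mu_i\mu_i^T\Big),$$
where $\lambda_{k-1}$ is the $(k-1)$st largest eigenvalue.

In this position the centers span the Fisher subspace, and $\phi$ is the largest within-component variance along a direction of that subspace.

**Definition 2.** The weights have *gap* $\Delta$ if, for all $i\ne j$,
$$w_i\ge\Delta,\qquad |w_i-w_j|\ge\Delta,\qquad |w_i-2w_j|\ge\Delta .$$

Uniformly random weights have gap $\Omega(k^{-3})$ with probability $0.99$. Our main result follows.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that a symmetric mixture has weight gap $\Delta$ and overlap $\phi\le\Delta^C$. Given $k$, $\Delta$ and $\epsilon$, algorithm* Reflect *uses $\mathrm{poly}(n,1/\Delta,1/\epsilon)$ samples and arithmetic operations. With probability at least $0.9$ it returns, up to relabeling,*

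1. *weights and centers with $|\hat w_i-w_i|\le\epsilon$ and $|v\cdot(\hat\mu_i-\mu_i)|\le\epsilon\sqrt{\mathrm{Var}(v\cdot x)}$ for all $i$ and $v$;*
2. *a partition of $\mathbb R^n$ into $k$ polyhedra that misclassifies a mass of at most $O(\phi)+\epsilon$.*

The degree of the polynomial does not depend on $k$. The overlap bound does not depend on $n$ or $\epsilon$. Thus the Fisher subspace is recovered to arbitrary accuracy even when a constant fraction of the points cannot be classified.

Equal weights can be allowed under a mild condition on shape, at the price of a smaller overlap.

**Theorem 2.** *Suppose that a symmetric mixture has all weights at least $w$, that every one-dimensional marginal of every component is unimodal, and that $\phi\le(w/n)^C$. Then the conclusions of Theorem 1 can be achieved with $\mathrm{poly}(n,1/w,1/\epsilon)$ samples and operations.*

None of the three hypotheses of Theorem 1 can be dropped, whatever the running time.

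**Proposition 3.** *In each of the following cases, some distribution has two decompositions with the given weights and different Fisher subspaces.*

1. *The components are symmetric, the overlap is zero, and the weights are any with $w_1=w_2$ or $w_1=2w_2$.*
2. *The components need not be symmetric, the overlap is zero, and the weights are arbitrary.*
3. *There are two symmetric components, the weights are arbitrary, and the overlap is $w_1^3+w_2^3$.*

*Proof.* For (1), place masses on the vertices of a simplex. Use four vertices of mass $w_1/2$ if $w_1=w_2$, and three if $w_1=2w_2$. Add one vertex for each further weight. Any two of the first vertices can serve as component 1, with the rest of them as component 2. The overlap is zero because every function on the vertices is affine.

For (2), take $x=(s_\ell,s_{\ell'})$, where $s_1,\dots,s_k$ are the vertices of a simplex and $\ell,\ell'$ are independent labels. Either label gives a decomposition.

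For (3), cut the uniform distribution on a square into two rectangles, horizontally or vertically. ∎

## 2 Algorithm

The algorithm first reduces the dimension to $\mathrm{poly}(1/\Delta)$. It then locates the centers roughly, and finally returns to the full space to refine them. The sections named below specify the steps in full.

> **Algorithm 1: Reflect**
>
> Input: $k$, $\Delta$, $\epsilon$.
>
> 1. (Isotropy, Section 3.2) Append a coordinate $1$ to each point. Choose coordinates in which an initial sample has second moment matrix $I$.
> 2. (Projection, Section 4) Estimate a reweighted third moment tensor. Find its top principal subspace $U_1$, then the principal subspace $U_2$ of its restriction to $U_1^\perp$. Enlarge $U_1+U_2$ by contracting the tensor twice with $U_1$, and project to the resulting space $W$.
> 3. (Candidates, Section 5) For each mass $\theta$ in a grid, list linear functions on $W$ that behave like the indicator of a symmetric cluster of mass $\theta$. Select $k$ of them by their masses, and let $\nu_1,\dots,\nu_k$ be the means of these clusters.
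> 4. (Refinement, Section 6) Repeatedly move each $\nu_i$ by the average of a function that is odd about all of $\nu_1,\dots,\nu_k$.

For Theorem 2 we omit Step 2 and change the selection rule in Step 3.

### 2.1 Two Pancakes

Let $k=2$, center the mixture, and write $\delta=\mu_1-\mu_2$. If third moments exist, symmetry gives
$$\mathbb E(t\cdot x)^3=w_1w_2\,(\delta\cdot t)\left[(w_2-w_1)(\delta\cdot t)^2+3\,t^T(\Sigma_1-\Sigma_2)t\right],$$
where $\Sigma_i$ is the covariance of component $i$. If $\Sigma_1-\Sigma_2$ has large Frobenius norm, then $\delta$ is close to the top principal direction of this tensor. Otherwise the whole tensor has small Frobenius norm, and so has few significant directions. When the overlap is small and $w_1\ne w_2$, the direction $\delta$ is among them. These two cases account for the two rounds of PCA in Step 2.

Once the centers are roughly known, averaging the points nearest to each leaves a bias, since the tails of the components cross. A function that is odd about *both* centers has no such bias: its expectation vanishes on each component, whatever the shape. Two point reflections generate a translation, so the function has to be periodic. Step 4 uses functions of this kind.

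### 2.2 Overview of Analysis

Section 3 shows that sample isotropy and reweighting preserve the structure we need, without tail bounds. Section 4 shows that $W$ nearly contains the centers. Section 5 turns the argument of the introduction into polynomial identities and solves them. Section 6 shows that Step 4 is a contraction and completes the proofs.

## 3 Preliminaries

### 3.1 Notation and Perturbation

In the proof of Theorem 2 we put $\Delta=w/n$. For both theorems, then, $w_i\ge\Delta$, $k\le1/\Delta$ and $\Delta\le1/2$.

We write $a\lesssim b$ if $a\le\Delta^{-c}b$ for an absolute constant $c$. **For Theorem 1 this notation hides no dependence on $n$.** We fix $\eta=\Delta^{C_1}$, where $C_1$ is large compared with all the hidden exponents, none of which depends on it. The constant $C$ is at least $2C_1$, so that $\sqrt\phi\le\eta$. When the algorithm tests an inequality written with $\lesssim$, it uses the exponent given by the analysis.

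Let $1_j$ be the indicator of $\ell=j$. We view a symmetric 3-tensor $T$ as the linear map $u\mapsto T(u)=T(u,\cdot,\cdot)$ into matrices with the Frobenius norm. The norm $\|T\|$ and the singular values and vectors of $T$ are those of this map. Sym denotes the average over permutations of the indices.

**Fact 4** (Weyl; Wedin [22]). *Let $A,A'$ be matrices with $\|A-A'\|\le\beta$. Their corresponding singular values differ by at most $\beta$. Let $s>s'\ge0$. If $\Pi$ projects to the right singular vectors of $A$ with values at least $s$, and $\Pi'$ to those of $A'$ with values above $s'$, then $\|(I-\Pi')\Pi\|\le\beta/(s-s')$. The same holds for left singular vectors.*

### 3.2 Isotropy without Tail Bounds

From now on $x$ and the $\mu_i$ carry the extra coordinate $1$. Finite variance does not allow the covariance matrix to be estimated at any fixed rate, so we aim for a weaker normalization.

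Call a symmetric mixture in a Euclidean space *normal* if its centers and component covariances satisfy, for all $i,j$,
$$|\mu_i|^2\le 4/w_i,\qquad \sum_i w_i\Sigma_i\preceq 2I,\tag{1}$$
$$|w_i\,\mu_i\cdot\mu_j-\delta_{ij}|\lesssim\eta,\qquad \mu_j^T\Sigma_i\mu_j\lesssim\eta^2.\tag{2}$$
In a normal mixture the vector $z_j=w_j\mu_j$ satisfies
$$\mathbb E(z_j\cdot x-1_j)^2\lesssim\eta^2.\tag{3}$$

Draw $N$ samples, write $\hat{\mathbb E}$ for their average, and let $V$ be their span. Give $V$ the inner product in which $\hat{\mathbb E}xx^T=I$. A linear function $u$, restricted to $V$, then has $|u|^2=\hat{\mathbb E}(u\cdot x)^2$. The *truncated mixture* replaces $\xi$ by $0$ whenever $\xi\notin V$ or $|\xi|>\rho$. It is symmetric, with the same weights and centers as before.

**Lemma 5.** *Let $0<\zeta\le\eta$. For suitable $\rho,N=\mathrm{poly}(n,1/\zeta)$, the following hold with probability at least $0.95$.*

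1. *The centers lie in $V$, and the truncated mixture is normal.*
2. *If $|g(x)|\le1+|x|$, the mean of $g$ under the truncated mixture can be estimated to within $\zeta$, with failure probability $\delta$, from $\mathrm{poly}(n,1/\zeta)\log(1/\delta)$ fresh samples.*
3. *For every $u$ we have $|u|^2\le100(n+1)\,\mathbb E(u\cdot x)^2$, the expectation being under the original mixture.*

*Proof.* In exact isotropic position, the extended matrix $H=\sum_iw_i\mu_i\mu_i^T$ is at least $1-\phi$ on the $k$-dimensional span of the centers, and $\mathbb E\xi\xi^T=I-H$. Let $z_j^*$ be the basis of this span with $z_j^*\cdot\mu_i=\delta_{ij}$. Since $z_j^{*T}Hz_j^*=w_j$, we have $\mathbb E(z_j^*\cdot\xi)^2\le\phi w_j/(1-\phi)$. By Markov's inequality, with probability $0.99$,
$$\sum_j\hat{\mathbb E}(z_j^*\cdot\xi)^2\le200\phi.\tag{4}$$
Markov's inequality for $\hat{\mathbb E}|x|^2$ in the same position gives part 3.

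The events $|u\cdot x|>s$ and $|u\cdot x-1_j|>s$ form a class of VC dimension $O(n)$. By uniform convergence [20], for $N$ large enough, with probability $0.99$ all their sample frequencies are within $\kappa=1/(4\rho^2)$ of their probabilities. Integrating over $s$ gives
$$\mathbb E\min\{(u\cdot x)^2,4\rho^2\}\le2\qquad\text{whenever }|u|\le1.\tag{5}$$
Also, $\Pr[u\cdot x\neq0]\le\kappa$ whenever $u$ vanishes on $V$.

By symmetry, $|u\cdot x|\ge|u\cdot\mu_i|$ with probability at least $w_i/2$. Take $\rho\ge4/\Delta$. The last two facts then give $\mu_i\in V$ and $|\mu_i|^2\le4/w_i$. If $|\xi|\le\rho$, then $|x|\le2\rho$. So (5) and symmetry bound the truncated second moment of $u\cdot\xi$ by $2$. This proves (1).

Next condition on the labels and on the pairs $\{\xi,-\xi\}$ in the sample. This fixes $S=\hat{\mathbb E}\xi\xi^T$ and leaves the signs independent and uniform. Hence $\sum_j\hat{\mathbb E}[1_j\xi]^TS^{+}\hat{\mathbb E}[1_j\xi]$ has expectation at most $(n+1)/N$, where $S^+$ is the pseudoinverse. The bound on the centers gives $\|S\|\lesssim1$. So, outside a further event of probability $0.01$, for $N$ large enough,
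$$|\hat{\mathbb E}[1_j\xi]|\le\zeta\qquad\text{for all }j.\tag{6}$$
As a vector of $V$,
$$z_j^*=\hat{\mathbb E}[(z_j^*\cdot x)x]=\hat{\mathbb E}[1_j]\,\mu_j+\hat{\mathbb E}[1_j\xi]+\hat{\mathbb E}[(z_j^*\cdot\xi)x].$$
The last term has norm at most $\sqrt{200\phi}$, by (4) and Cauchy–Schwarz. Therefore $|z_j^*-w_j\mu_j|\lesssim\eta$. Since $z_j^*\cdot\mu_i=\delta_{ij}$ and $z_j^{*T}\Sigma_iz_j^*\lesssim\phi$, this proves (2).

For part 2, replace a sample by $0$ if it lies outside $V$ or has norm above $\rho/2$. By (5), this happens with probability at most $9(n+1)/\rho^2$. Otherwise the sample agrees with its truncated version. Both versions have norm at most $2\rho$, so the bias is $O(n/\rho)$, and Hoeffding's inequality applies. ∎

Until the end of Section 6 we work with the truncated mixture. We take $\zeta$ to be a small enough inverse polynomial in $n$, $1/\Delta$ and $1/\epsilon$ that estimation errors are absorbed in the bounds below. All estimates succeed together with probability $0.99$.

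### 3.3 Reweighted Moments

As in [7], we reweight by a function of the norm. For a normal mixture in dimension $d$ and $R\ge\max_i|\mu_i|$, put
$$\omega=\Big(1-\frac{|x|^2}{R^2}\Big)_+,\qquad \tilde\omega=\Big(1-\frac{|\mu_\ell|^2+|\xi|^2}{R^2}\Big)_+ .$$
The algorithm can compute $\omega$, while $\tilde\omega$ keeps each component symmetric. Let $a_i$ and $\tilde\Sigma_i$ be the mass and covariance of component $i$ after weighting by $\tilde\omega$.

**Lemma 6.** *We have $0\le w_i-a_i\le(2d+4)/R^2$ and $a_i\tilde\Sigma_i\preceq w_i\Sigma_i$. Both weights vanish when $|x|>2R$. Moreover, with no dependence on $d$ or $R$,*
$$\mathbb E|\omega-\tilde\omega|\lesssim\eta,\qquad \big\|\mathbb E[(\omega-\tilde\omega)x^{\otimes3}]\big\|\lesssim\eta .$$

*Proof.* The first three statements follow from (1) and the definitions. For the last two, note that $|\omega-\tilde\omega|\le2|\mu_\ell\cdot\xi|/R^2$. Thus, for a unit vector $u$,
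$$\big\|\mathbb E[(\omega-\tilde\omega)(u\cdot x)xx^T]\big\|_F\le8\,\mathbb E\big[|\mu_\ell\cdot\xi|\,|u\cdot x|\big].$$
Apply Cauchy–Schwarz with (1) and (2). ∎

## 4 Finding a Small Space near the Fisher Subspace

In this section the weights have gap $\Delta$. Let $\hat T$ be the estimate of $\mathbb E[\omega\,x^{\otimes3}]$ with $R^2=(2n+6)/\eta$. Put $\Lambda=8k/\sqrt\Delta$. Let $\tau$ be a fixed power of $\Delta$, chosen in Claim 9. Step 2 proceeds as follows.

- Find an interval $(s,s+1)\subset[\Lambda+1,\Lambda+k+2]$ containing no singular value of $\hat T$. Let $U_1$ be the span of the right singular vectors above it, and let $\hat P$ project to $U_1^\perp$.
- Let $\hat T'=\hat T(\hat P\cdot,\hat P\cdot,\hat P\cdot)$. Let $U_2$ be the span of its right singular vectors with values above $\tau$.
- Put $W_0=U_1+U_2$ and $W_{t+1}=W_t+\mathrm{span}\,\hat T(U_1,W_t,\cdot)$. Output $W=W_2$.

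**Lemma 7 (Projection).** *We have $\dim W\lesssim1$, and every center is within $\lesssim\eta$ of $W$.*

We compare $\hat T$ with an ideal tensor, for which the construction captures the centers exactly.

### 4.1 The Ideal Tensor

Let $F$ be the span of the centers. By (2), it has an orthonormal basis $e_1,\dots,e_k$ with $|\sqrt{w_i}\mu_i-e_i|\lesssim\eta$. Let $D_i$ be $a_i\tilde\Sigma_i$ multiplied on both sides by the projection to $F^\perp$. Define
$$T=\sum_iw_i^{-1/2}e_i^{\otimes3}+3\sum_i\mathrm{Sym}(\mu_i\otimes D_i).$$
Symmetry gives
$$\mathbb E[\tilde\omega\,x^{\otimes3}]=\sum_ia_i\big(\mu_i^{\otimes3}+3\,\mathrm{Sym}(\mu_i\otimes\tilde\Sigma_i)\big).$$
Here $|a_i-w_i|\le\eta$. The matrix $a_i\tilde\Sigma_i-D_i$ has rank at most $2k$, and its norm is $\lesssim\eta$ by (1) and (2). With Lemma 6, this yields
$$\|\hat T-T\|\lesssim\eta.\tag{7}$$

The tensor $T$ vanishes on $F^\perp\times F^\perp\times F^\perp$ and satisfies $|T(u,v,\cdot)|\lesssim|u||v|$. With respect to $F\oplus F^\perp$, the matrix $T(u)$ is block diagonal for $u\in F$. For $u\in F^\perp$ it is the block off-diagonal matrix
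$$\sum_i\big(\mu_i(D_iu)^T+(D_iu)\mu_i^T\big),$$
whose Frobenius norm is at most $\Lambda|u|$.

It follows that $T^*T$ preserves $F$ and $F^\perp$, and that all right singular vectors with values above $\Lambda$ lie in $F$. By (7), $\hat T$ has at most $k$ singular values above $\Lambda+1$. So the interval $(s,s+1)$ exists.

Let $F_1\subseteq F$ be the right singular space of $T$ above $s+1/2$, and let $P$ project to $F_1^\perp$. Put $T'=T(P\cdot,P\cdot,P\cdot)$. It has the same block structure as $T$. Let $F_2$ be the span of its right singular vectors in $F$ with values above $2\tau$. Note that $F_2\perp F_1$.

**Claim 8.** *We have $\|\hat P-P\|\lesssim\eta$ and $\dim U_2\lesssim\tau^{-2}$. Every unit vector of $F_2$ is within $\lesssim\eta/\tau$ of $U_2$.*

*Proof.* Let $Q$ and $\hat Q$ project to the left singular spaces corresponding to $F_1$ and $U_1$. The tensor $T$ has no singular value in $(s+\frac14,s+\frac34)$. Fact 4, applied in both directions, gives $\|\hat P-P\|\lesssim\eta$ and $\|\hat Q-Q\|\lesssim\eta$.

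The norm of $T$ may grow with $n$, so we avoid it by means of the identity
$$\hat T\hat P-TP=(I-Q)(\hat T-T)\hat P+Q(I-\hat Q)\hat T\hat P-TP\cdot P(I-\hat P).$$
Since $\|TP\|,\|\hat T\hat P\|\le s+1\lesssim1$, each term is $\lesssim\eta$. Hence $\|\hat T'-T'\|\lesssim\eta$, and Fact 4 gives the statement about $F_2$.

In a basis adapted to $F\oplus F^\perp$, every nonzero entry of $T'$ has an index in $F$. Therefore
$$\|T'\|_F^2\le3\sum_i\|T'(e_i)\|_F^2\le3k(s+1)^2 .$$
So $T'$ has $\lesssim\tau^{-2}$ singular values above $\tau/2$, which bounds $\dim U_2$. ∎

### 4.2 Generating the Centers

For $f,g\in F$, define the product
$$f\circ g=T(f,g,\cdot)=\sum_iw_i^{-1/2}(f\cdot e_i)(g\cdot e_i)\,e_i\in F .$$
The *words* of length $0$, $1$ and $2$ are the vectors $v$, $f\circ v$ and $f'\circ(f\circ v)$, where $v\in F_1+F_2$ and $f,f'\in F_1$ are unit vectors. A *bounded combination* is a linear combination whose coefficients have absolute sum $\lesssim1$.

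**Claim 9.** *For a suitable fixed power $\tau$ of $\Delta$, every $e_i$ is a bounded combination of words.*

*Proof.* The hidden exponents in this proof do not depend on $\tau$. Call a vector of $F$ *$t$-reachable* if it is within $\lesssim\tau$ of a bounded combination of words of length at most $t$.

Let $g,g'\in F\cap F_1^\perp$ have norm at most $1$. The vector $P(g\circ g')=T'(g,g',\cdot)$ lies in $F$, and is within $2\tau$ of $F_2$ by the definition of $F_2$. So $g\circ g'$ is $0$-reachable.

Let $J=I-2P$, restricted to $F$. This is the reflection that fixes $F_1$, and we write $J_{il}=e_i^TJe_l$. Split $e_i=e_i^++e_i^-$ with $e_i^-=Pe_i$, and put $b_i=e_i/\sqrt{w_i}$. For all $i$ and $l$,
$$J_{il}(b_i+b_l)=Je_i\circ e_l+e_i\circ Je_l=2\,e_i^+\circ e_l^+-2\,e_i^-\circ e_l^- .\tag{8}$$
The right side is $1$-reachable.

Fix $i$. Since $J$ is orthogonal, some $l$ has $|J_{il}|\ge k^{-1/2}$. Then $b_i+b_l$ is $1$-reachable. If $l=i$, so is $e_i$.

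Suppose $l\neq i$. By (8), $J_{ii}b_i$ and $J_{ll}b_l$ are $1$-reachable, and hence so is $J_{ll}b_i$. Put $f=(I+J)(b_i+b_l)\in F_1$. Using $f\circ b_i=(f\cdot b_i)b_i$, we find that
$$f\circ(b_i+b_l)-(f\cdot b_l)(b_i+b_l)=\Big(\frac{1+J_{ii}}{w_i}-\frac{1+J_{ll}}{w_l}\Big)b_i$$
is $2$-reachable. Removing the terms in $J_{ii}$ and $J_{ll}$ leaves $(1/w_i-1/w_l)\,b_i$. Since $|w_i-w_l|\ge\Delta$, the vector $e_i$ is $2$-reachable.

Now choose $\tau$ so that each $e_i$ is within $1/(2k)$ of a bounded combination of words. The error lies in $F$, and its coordinates have absolute sum at most $1/2$. Expanding the error in the same way, repeatedly, gives a geometric series and an exact representation. ∎

*Proof of Lemma 7.* We have $\dim W\le(k+1)^2(k+\dim U_2)\lesssim1$. In a word, replace $f$ and $f'$ by their projections to $U_1$, replace $v$ by its projection to $W_0$, and replace $T$ by $\hat T$. The result lies in $W$. It differs from the word by $\lesssim\eta$, by Claim 8, (7) and the bound $|T(u,v,\cdot)|\lesssim|u||v|$. Claim 9 completes the proof. ∎

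## 5 Finding the Components

By Lemma 7, the projection of the mixture to $W$ is again symmetric and normal. In this section $x$ and $\mu_i$ denote the projected vectors. For Theorem 2 we take $W=V$. In either case $d=\dim W\lesssim1$.

**Lemma 10.** *Under the hypotheses of either theorem, we can find $\nu_1,\dots,\nu_k$ in polynomial time with $|\nu_i-\mu_i|\lesssim\sqrt\eta$, up to relabeling.*

### 5.1 Equations for a Symmetric Cluster

Reweight with $R^2=100(2d+4)/\Delta$, so that $w_i-a_i\le\Delta/100$. Write $\langle g\rangle=\mathbb E[\omega g]$. For an unknown $u\in W$, put $Y=u\cdot x$ and $m(u)=\langle Yx\rangle$. Given $\theta\in[\Delta/2,1]$, the *equations* are the coordinates of
$$\langle Y\rangle-\theta,\tag{9}$$
$$\langle(Y^2-Y)x\rangle,\qquad\langle(Y^2-Y)x^{\otimes2}\rangle,\tag{10}$$
$$\theta^2\langle Yx^{\otimes3}\rangle-3\theta\,\mathrm{Sym}\big(\langle Yx^{\otimes2}\rangle\otimes m(u)\big)+2\,m(u)^{\otimes3}.\tag{11}$$
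These are polynomials in $u$ of degree at most three. They vanish when $Y$ is the indicator of a set of mass $\theta$ whose third central moment is zero.

Since $d,R\lesssim1$, we may replace $\omega$ by $\tilde\omega$, and any factor $z_j\cdot x$ by $1_j$, at a cost of $\lesssim\eta$ in the coefficients. This follows from Lemma 6 and (3). In particular, if $|\theta-a_j|\le\eta$, all the equations are $\lesssim\eta$ at $u=z_j$.

A *consequence* is a sum of multiples of the equations, plus a cubic with coefficients $\lesssim\eta$. Each multiple must have degree at most three, and its multiplier must have coefficients $\lesssim1$.

**Claim 11.** *Fix $j$, and put $p=u\cdot\mu_j$ and $h=a_jp$. The polynomials*
$$p(1-p)(1-2p)\qquad\text{and}\qquad h(\theta-h)(\theta-2h)\tag{12}$$
*are consequences. So are the coordinates of*
$$p(2p-1)\big(m(u)-a_j\mu_j\big),\tag{13}$$
*up to a further error of $\lesssim|\theta-a_j|$ in the coefficients.*

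*Proof.* Make the two replacements above and drop the subscript $j$. Put $q=u^T\tilde\Sigma u$. Symmetry of the component gives
$$\langle1_jY\rangle=ap,\qquad\langle1_jYx\rangle=a(p\mu+\tilde\Sigma u),$$
$$\langle1_jY^2\rangle=a(p^2+q),\qquad\langle1_jY^2x\rangle=a\big((p^2+q)\mu+2p\tilde\Sigma u\big).$$
Contracting (10) with $z_j$ shows that $p^2+q-p$ and $(2p-1)\tilde\Sigma u$ are consequences, with constant multipliers. Take the inner product of the second with $u$ and eliminate $q$. This gives the first polynomial in (12).

Contracting (11) three times with $z_j$ gives $\theta^2h-3\theta h^2+2h^3$, which is the second. Contracting it twice gives
$$(\theta-2h)\big(\theta a(p\mu+\tilde\Sigma u)-h\,m(u)\big).$$
At $\theta=a$ this equals $a^2p(2p-1)(m(u)-a\mu)-a^3(2p-1)\tilde\Sigma u$, which yields (13). ∎

### 5.2 Listing the Solutions

Call $(\theta,u)$ a *candidate* if $|u|\le2$ and if all the equations, together with $\langle(Y^2-Y)^2\rangle$, are $\lesssim\sqrt\eta$ at $u$.

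**Claim 12.** *In polynomial time we can compute a list of candidates that contains, for each $j$, a pair within $\lesssim\sqrt\eta$ of $(a_j,z_j)$.*

The proof reads solutions off the multiplication operators of a moment relaxation, as in [11]. It forces the relaxation to give weight to each true solution by maximizing its spread, as in list-decodable regression [15, 18]. The last step is the argument behind the quantum union bound [1].

*Proof.* Let $\theta$ run through a grid of spacing $\eta$. We analyze a value with $|\theta-a_j|\le\eta$.

*The relaxation.* Let $L$ be a linear functional on polynomials in $u$ of degree at most five. Index matrices by the $M\lesssim1$ monomials of degree at most two, and put
$$A_0(q,q')=L(qq'),\qquad A_c(q,q')=L(m_c\,qq'),\qquad G=A_0+\eta I,$$
where $m_1,\dots,m_d$ are the coordinates of $m(u)$. Impose the following convex constraints:

- $|L(q)|\le64$ for every monomial $q$;
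- $|L(qe)|\lesssim\eta$ for every equation $e$ and monomial $q$ with $\deg(qe)\le5$;
- $G\succeq(\eta/2)I$.

Evaluation at $z_j$ satisfies them with inverse polynomial slack. So the ellipsoid method finds a feasible $L$ that maximizes $\log\det G$ to within $1$.

Let $v$ be the vector of values of the $M$ monomials at $z_j$. Mix $L$ with evaluation at $z_j$, giving the latter weight $t=1/(2M)$. This multiplies $\det G$ by at least $(1-t)^M(1+t\,v^TG^{-1}v)$. Near-optimality therefore implies $v^TG^{-1}v\le10M$.

*A common eigenvector.* Let $\chi$ be the coefficient vector of $p(2p-1)$, where $p=u\cdot\mu_j$. Then $\chi\cdot v\ge1/2$, and Cauchy–Schwarz gives $\chi^TG\chi\ge1/(40M)$. Put $\lambda=a_j\mu_j$. By (13) and the constraints,
$$|(A_c-\lambda_cA_0)\chi|\lesssim\eta\qquad\text{for all }c.$$
Define the symmetric matrices $X_c=G^{-1/2}A_cG^{-1/2}$ and the unit vector $\psi=G^{1/2}\chi/|G^{1/2}\chi|$. Since $\|G^{-1/2}\|\le\sqrt{2/\eta}$, there is a known $\beta\lesssim\sqrt\eta$ with
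$$|(X_c-\lambda_c)\psi|\le\beta\qquad\text{for all }c.\tag{14}$$

*Reading off $\lambda$.* Divide the line into intervals of length $\sigma=8d^2\beta$, and try all $2d$ shifts of this partition by multiples of $\sigma/(2d)$. Each $\lambda_c$ is closer than $\sigma/(4d)$ to an endpoint for at most one shift. So some shift keeps every $\lambda_c$ at least that far from the endpoints.

For a sequence of $c\le d$ intervals, let $K=\Pi_c\cdots\Pi_1$, where $\Pi_b$ is the spectral projection of $X_b$ for the $b$th interval. For each $c$, the numbers $\|K\|_F^2$ sum to $M$ over all sequences. Hence at most $4M$ sequences of each length have $\|K\|_F\ge1/2$. Extending a sequence cannot increase this norm, so we can enumerate them by extending one interval at a time.

For the good shift and the intervals containing $\lambda_1,\dots,\lambda_d$, inequality (14) gives $|\Pi_c\psi-\psi|\le1/(2d)$. Thus $|K\psi-\psi|\le1/2$, and this sequence is among those enumerated. Its vector of midpoints $\hat\lambda$ is within $\lesssim\sqrt\eta$ of $a_j\mu_j$. By (2), $u=\theta\hat\lambda/|\hat\lambda|^2$ is within $\lesssim\sqrt\eta$ of $z_j$.

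Form such a pair $(\theta,u)$ from every enumerated sequence of length $d$ with $\hat\lambda\neq0$, and keep the pairs that are candidates. ∎

### 5.3 Selection

*Proof of Lemma 10.* Write $\approx$ for equality up to $\lesssim\sqrt\eta$. For a candidate $(\theta,u)$, put $h_j=a_j\,u\cdot\mu_j$. The roots of the cubics in (12) are simple and well separated. So each $h_j$ is approximately in both
$$\{0,a_j/2,a_j\}\qquad\text{and}\qquad\{0,\theta/2,\theta\}.$$
By (9), $\sum_jh_j\approx\theta$. There are therefore three types of candidate, with all $h_l$ not mentioned being approximately zero:

- *whole:* $h_j\approx\theta\approx a_j$ for one index $j$;
- *half:* $h_j\approx\theta\approx a_j/2$ for one index $j$;
- *pair:* $h_i\approx h_j\approx\theta/2$ for two indices, where each of $a_i,a_j$ is approximately $\theta$ or $\theta/2$.

For a whole candidate, (13) gives $m(u)/\theta\approx\mu_j$. The list contains one for every $j$. It remains to accept exactly one whole candidate for each $j$, and to output $\nu=m(u)/\theta$ for each.

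*Theorem 1.* For $i\ne j$, both $|a_i-a_j|$ and $|a_i-2a_j|$ are at least $0.9\Delta$. This rules out pairs. Scan the list in decreasing order of $\theta$. Accept a candidate unless $\theta$ is within $\Delta/10$ of $\theta'$ or $\theta'/2$ for a previously accepted mass $\theta'$. By induction along the scan, the first whole candidate for each $j$ is accepted. It then excludes every other whole or half candidate for $j$, all of which come later.

*Theorem 2.* Suppose that $u\cdot\mu_j\approx1/2$. On component $j$ we have $\tilde\omega\ge1/2$ with probability at least $0.98$. Since $\langle(Y^2-Y)^2\rangle\approx0$, it follows that $|u\cdot\xi|\in[0.4,0.6]$ with probability at least $0.9$. For a symmetric unimodal variable this probability is at most $1/3$, and truncation cannot increase it.

So every $u\cdot\mu_j$ is approximately $0$ or $1$. Each candidate is either whole or a pair with $a_i\approx a_j\approx\theta/2$. Scan the list in increasing order of $\theta$. Accept a candidate unless $u\cdot\nu>1/2$ for a previously accepted center $\nu$. The first whole candidate for each $j$ is accepted, and it excludes all other candidates involving $j$. ∎

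## 6 Refinement

We return to the space $V$. Given $\nu_1,\dots,\nu_k$, let $y_1,\dots,y_k$ be the basis of their span with $y_i\cdot\nu_j=\delta_{ij}$. Let $Q$ project to the orthogonal complement of that span. Define
$$\omega_i(x)=\sin^2\!\Big(\frac\pi2\,y_i\cdot x\Big),\qquad r(x)=Qx+\frac1{2\pi}\sum_j\sin(2\pi\,y_j\cdot x)\,\nu_j .$$
Near $\nu_l$, the function $\omega_i$ is about $\delta_{il}$ and $r(x)$ is about $x-\nu_l$. Step 4 repeats the update
$$\nu_i^+=\nu_i+\frac{\mathbb E[\omega_i(x)\,r(x)]}{\mathbb E[\omega_i(x)]}.$$

**Lemma 13 (Contraction).** *If $e=\max_i|\nu_i-\mu_i|\lesssim\sqrt\eta$, then $\max_i|\nu_i^+-\mu_i|\le e/2$.*

*Proof.* Put $\omega_{il}(s)=\omega_i(\nu_l+s)$. This is $\cos^2(\frac\pi2y_i\cdot s)$ if $l=i$ and $\sin^2(\frac\pi2y_i\cdot s)$ otherwise, so it is even in $s$. Also $r(\nu_l+s)=r(s)$, which is odd. Thus $g_{il}=\omega_{il}\,r$ is odd, and $\mathbb E_l\,g_{il}(\xi)=0$, where $\mathbb E_l$ is the expectation on component $l$. With $d_l=\mu_l-\nu_l$,
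$$\mathbb E_l[\omega_i(x)r(x)]=\mathbb E_l\big[g_{il}(\xi+d_l)-g_{il}(\xi)\big]=\int_0^1\mathbb E_l\big[Dg_{il}(\xi+td_l)\,d_l\big]\,dt.\tag{15}$$

Let $\sigma(s)=\max_j|y_j\cdot s|$. Since $Dr(0)=I$, the formulas give
$$|\omega_{il}(s)-\delta_{il}|\lesssim\sigma(s),\qquad|\nabla\omega_{il}(s)|\lesssim\sigma(s),\qquad\|Dr(s)-I\|\lesssim\sigma(s).$$
So for each unit vector $v$,
$$\big|v\cdot\big(Dg_{il}(s)d_l-\delta_{il}d_l\big)\big|\lesssim e\,\sigma(s)\,\big(1+|v\cdot Qs|\big).$$
By (2), $|y_j-z_j|\lesssim e+\eta$. For $s=\xi+td_l$, conditions (1) and (2) then give
$$\mathbb E_l\,\sigma(s)^2\lesssim(e+\eta)^2,\qquad\mathbb E_l(v\cdot Qs)^2\lesssim1.$$
Apply Cauchy–Schwarz in (15), sum over $l$ with weights $w_l$, and maximize over $v$. We obtain
$$\big|\mathbb E[\omega_ir]-w_id_i\big|\lesssim(e+\eta)\,e.$$
Similarly, $|\mathbb E\,\omega_i-w_i|\lesssim e+\eta$. Hence $|\nu_i^+-\mu_i|\lesssim(e+\eta)e$, which is at most $e/2$ by the choice of $\eta$. ∎

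*Proof of Theorems 1 and 2.* Lemmas 5 and 10, together with Lemma 7 in the case of Theorem 1, supply a starting point for Lemma 13. Let $\epsilon'$ be a small enough inverse polynomial in $n$, $1/\Delta$ and $1/\epsilon$, and take $\zeta$ smaller still. After $O(\log(1/\epsilon'))$ updates we have $|\nu_i-\mu_i|\le\epsilon'$.

The truncated mixture has mean $\sum_iw_i\mu_i$, so $\hat w_j=y_j\cdot\mathbb Ex$ has error $\lesssim\epsilon'$. The appended coordinate is a linear function of norm $1$. Rescaling $\nu_i$ to make that coordinate equal to $1$ therefore moves it by $\lesssim\epsilon'$. Call the result $\hat\mu_i$. Part 3 of Lemma 5, applied to the affine function $v\cdot(x-\mathbb Ex)$, gives the first conclusion.

For the second, extend the $y_j$ linearly to the whole space, and assign $x$ to the index that maximizes $y_j\cdot x$. Let $y_j^\circ$ be the basis of $\mathrm{span}\{\mu_i\}$ dual to the true centers, so that $|y_j-y_j^\circ|\lesssim\epsilon'$. Every $y$ with $y\cdot\mu_i=\delta_{ij}$ for all $i$ satisfies
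$$|y|^2=\hat{\mathbb E}[1_j]+2\,y\cdot\hat{\mathbb E}[1_j\xi]+\hat{\mathbb E}(y\cdot\xi)^2,$$
and $y_j^\circ$ has the least norm among them. Comparing it with $z_j^*$ and using (4) and (6), we get
$$\sum_j\hat{\mathbb E}(y_j\cdot x-1_j)^2\le400\phi+\epsilon/20 .$$
A misclassified point has $|y_j\cdot x-1_j|>1/3$ for some $j$. By Markov's inequality and the uniform convergence in the proof of Lemma 5, this has probability $O(\phi)+\epsilon$ under the original mixture.

Every step takes polynomial time, and the total failure probability is below $0.1$. ∎

## 7 Conclusion

When the overlap is small and the weights avoid two ratios, symmetry determines the Fisher subspace and allows it to be found efficiently. We have not optimized the exponents, which are large.

One case of the question in [7] remains open. For equal weights, Theorem 2 needs an overlap that shrinks polynomially with $n$, whereas Gaussians need only a logarithmic dependence. The obstacle is a pair of components with the same weight and the same covariance, which third moments cannot tell apart. It would be interesting to know whether two translates of an arbitrary symmetric distribution with unimodal marginals, mixed equally, can be separated in polynomial time at a small constant overlap.
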